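\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\by}{\mathbf{y}}

\begin{document}
\title{Typical sample sizes on the Hilbert curve:\\ rates that do not deteriorate with dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hilbert's curve maps $n$ equally spaced points of $[0,1]$ to a set in $[0,1]^d$ with star-discrepancy $O(n^{-1/d})$. Shifting the points independently gives a variance of exact order $n^{-1-2/d}$ for nonconstant smooth integrands. These are the rates of a grid. We show that at most sample sizes the equally spaced points do better than a grid. For the standard curve of Butz, and all $n$ outside a set of density zero, the star-discrepancy is $O(n^{-1/10})$ in every dimension. With one common random shift, the variance is $O(n^{-9/8})$ for integrands with continuous mixed partial derivatives and $O(n^{-25/24})$ for integrands of bounded variation, again in every dimension. The grid exponents for the discrepancy and for smooth integrands are improved for each $d\ge3$. Almost every Kronecker sequence attains the same rates at all $n$. The variance results depend on the choice of curve: there are other Hilbert curves for which they fail.
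\end{abstract}

\section{Introduction}

Hilbert's curve $H$ carries the uniform distribution on $[0,1]$ to the uniform distribution on $[0,1]^d$, so it turns any rule for integrating over the interval into a rule for the cube. \citet{HO} studied the points $P_i=H(x_i)$ obtained in this way. For the lattice $x_i=(i-1)/n$ they bounded the star-discrepancy by $O(n^{-1/d})$. When each $x_i$ is drawn independently from its own subinterval, they bounded the variance by $O(n^{-1-2/d})$ for Lipschitz integrands. Their conclusion was that the curve supplies the rates of a grid at every sample size.

When $n$ is a power of $2^d$, the image of the lattice does lie on a grid, and the exponent $1/d$ is correct. These sample sizes are very special, because they match the subdivision that defines the curve. In this paper we ask what happens at a typical $n$. The answer is that the exponents stop deteriorating as $d$ grows.

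Later work has kept the grid exponents. \citet{HZ} proved that the stratified variance has exact order $n^{-1-2/d}$ for every nonconstant $C^1$ integrand, so extra smoothness does not help that method. \citet{XX} bounded the star-discrepancy of the stratified points by $O(n^{-1/2-1/(2d)}\sqrt{\log n})$ in probability. Their argument needs $n$ independent draws and does not apply to the lattice. \citet{SHGCN} compared van der Corput and golden ratio inputs. We know of no earlier bound better than $n^{-1/d}$ for the lattice on Hilbert's curve.

Our method is to expand $f\circ H$ in a Fourier series. The lattice integrates frequency $k$ exactly unless $n$ divides $k$, and an integer has few divisors. Averaging over $n$ to exploit this goes back to \citet{Bakh}; see \citet{KKNU} for lattice rules. The closest arguments to ours are those of \citet{Yu} and \citet{CVY}, who combine the divisor bound with $\ell^1$ Fourier estimates to count rationals near missing-digit sets. That prescribing few binary digits leads to a small Fourier norm is familiar from work on primes, such as \citet{Bour}. Two things are needed to bring these ideas to the Hilbert curve. The first is that $L$ digits of one coordinate of $H(x)$ can usually be found from $O(L)$ bits of $x$, although the algorithm for $H$ reads $dL$ bits. The second is a way of smoothing conditions on those bits whose cost does not depend on how far apart they are.

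Section~\ref{hilbert} describes the curve and establishes these two facts. Section~\ref{discrepancy} shows that the star-discrepancy is typically $O(n^{-1/10})$, and also $O(n^{-2/(d+2)+\epsilon})$. Section~\ref{randomization} replaces the $n$ independent shifts by a single one. The variance for smooth integrands is then typically $O(n^{-1-1/8})$, as though the dimension never exceeded $16$, and it beats stratification by a power of $n$ for every $d\ge3$. That section also constructs Hilbert curves with no such gain. Section~\ref{conclusion} describes what remains open.

\section{Hilbert Curves}\label{hilbert}

Throughout, $d\ge2$, $b=2^d$, and $\lambda$ is Lebesgue measure. Coordinates are numbered $0,\dots,d-1$, coordinate subscripts are read modulo $d$, and $\be_j$ is the $j$th unit vector. We put $e(x)=\exp(2\pi\mathrm{i}x)$ and $\hat g(k)=\int_0^1g(x)e(-kx)\,\mathrm{d}x$. Translations and convolutions on $[0,1)$ are taken modulo $1$. Implied constants may depend on $d$, on the integrand, and on an arbitrarily small $\epsilon>0$, whose value may change from line to line.

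\subsection{Butz' Curve}

There are many Hilbert curves when $d\ge3$. We use that of \citet{Butz}, which is the one in the computations of \citet{HO}. For $d=2$ it is Hilbert's original curve.

Write a digit $a\in\{0,\dots,b-1\}$ as $\sum_{j<d}a[j]2^j$, and put $a[d]=0$. Its Gray code $G(a)\in\{0,1\}^d$ has entries $G(a)_j=a[j]\oplus a[j+1]$ for $0\le j<d$, where $\oplus$ is addition modulo $2$. Let $r(a)$ be the largest $r\le d$ with $a[0]=\dots=a[r-1]$. Define
\[
E(a)=G(a)\oplus T(a),\qquad
T(a)=\begin{cases}\be_0,& a\text{ odd},\\ \be_0\oplus\be_{r(a)},& a\text{ even}.\end{cases}
\]
Let $U_a$ be the signed permutation matrix with $(U_a\by)_j=(-1)^{E(a)_j}y_{j-r(a)-1}$. With $\mathbf c$ the center of the cube, let $\psi_a(\by)=\frac12(G(a)+\mathbf c+U_a(\by-\mathbf c))$. Butz' curve is the continuous solution of
\begin{equation}\label{recursion}
H\Bigl(\frac{a+x}{b}\Bigr)=\psi_a(H(x)),\qquad 0\le a<b,\quad 0\le x\le1.
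\end{equation}
It runs from $\mathbf 0$ to $\be_{d-1}$, preserves measure, and is H\"older continuous with exponent $1/d$.

Write $x\in[0,1)$ as $\sum_{m\ge1}a_mb^{-m}$, using the terminating expansion when there is one. Iterating \eqref{recursion} gives Butz' algorithm: $H(x)_j=\sum_{m\ge1}h_{jm}2^{-m}$, where
\begin{equation}\label{digits}
h_{jm}=G(a_m)_{j-\rho_m}\oplus\bigoplus_{i<m}E(a_i)_{j-\rho_i},
\qquad \rho_m=\sum_{i<m}(r(a_i)+1).
\end{equation}

A \emph{shape} is a vector $\ell$ of $d$ nonnegative integers. We always write $s=\sum_j\ell_j$ and $L=\max_j\ell_j$, so that $L\le s$. A \emph{box of shape $\ell$} is a product $B$ of closed dyadic intervals of lengths $2^{-\ell_j}$. Let $A_B$ be the set of $x\in[0,1)$ whose digits $h_{jm}$, $m\le\ell_j$, are those that name $B$. The sets $A_B$ of one shape partition $[0,1)$. Each is a union of dyadic intervals of length $b^{-L}$, has measure $2^{-s}$, and satisfies $H(A_B)\subset B$.

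Let $J$ be a finite set of positions in the binary expansion of $x$. A \emph{cylinder on $J$} is obtained by prescribing the bits in those positions. A \emph{run} of $J$ is a maximal subset of consecutive positions. For $\br\in\{1,\dots,d\}^L$ put
\[
C_\br=\{x: r(a_m)=r_m\text{ for }m=1,\dots,L\}.
\]
Within $C_\br$, few bits are needed to locate $H(x)$.

\begin{thm}\label{fewbits}
For each shape $\ell$ and each $\br$, there are a set $J_\br\subset\{1,\dots,dL\}$ and integers $s_1,s_2\ge0$ with $s_1+s_2\le s$, such that:
\begin{itemize}
\item $J_\br$ has at most $L+s_1+s_2$ runs;
\item $C_\br$ is a union of $2^{L+s_1+2s_2}$ cylinders on $J_\br$;
\item for every box $B$ of shape $\ell$, the set $A_B\cap C_\br$ is a union of at most $2^{L+s_2}$ of these cylinders.
\end{itemize}
\end{thm}
\begin{proof}
Call the last $\min(r_m+1,d)$ bits of $a_m$ its tail. The condition $r(a_m)=r_m$ says that the tail is one of two strings. These are $01\cdots1$ and $10\cdots0$ if $r_m<d$, and the two constant strings if $r_m=d$. The tails determine every $T(a_m)$, and $\br$ determines every $\rho_m$, for $m\le L$. Given the tails, \eqref{digits} is therefore a triangular bijection between the $s$ digits $h_{jm}$, $m\le\ell_j$, and the $s$ Gray bits $G(a_m)_{j-\rho_m}$, $m\le\ell_j$.

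Each Gray bit is one bit of $x$ or the sum of two adjacent bits. Start with the positions of the $L$ tails, and adjoin the positions of the Gray bits, one Gray bit at a time. Call the result $J_\br$. Let $s_1$ and $s_2$ count the steps that add one and two new positions. Each such step adds at most one run, and the added bits are unrestricted on $C_\br$. This proves the first two claims. Now fix $B$ and one of the $2^L$ choices of tails. All $s$ Gray bits are then prescribed. A step that adds one position leaves no choice for it, and a step that adds two leaves two choices.
\end{proof}

For $0<\beta\le1$ put $Z_\beta=\sum_{i\ge1}2^{-i\beta}=1/(2^\beta-1)\ge1$. For every $I\ge1$,
\begin{equation}\label{geometric}
\sum_{i=1}^I2^{-i\beta}+2^{-I\beta}\le Z_\beta .
\end{equation}
The values of $r(a)$ have probabilities $2^{-1},2^{-2},\dots,2^{-(d-1)},2^{-(d-1)}$. Hence
\begin{equation}\label{tails}
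\sum_\br\lambda(C_\br)^\beta\le Z_\beta^L ,
\end{equation}
and the right side does not involve $d$.

\subsection{Smoothing a Cylinder}

Fix a set $J$ with $R$ runs and largest element $M$, where $M=0$ if $J$ is empty. The other positions form at most $R$ finite gaps and one infinite gap. We read the bits in a gap of length $I$ as an integer $v\in\{0,\dots,F-1\}$, with $F=2^I$. For the infinite gap we let $v$ be the fractional part of $2^Mx$, with $F=1$ and $I=\infty$.

Let $\Lambda_{c,h}(v)=\max(1-|v-c|/h,0)$ and $h_i=2^{-i}F$. In each gap we use the Faber--Schauder expansion
\begin{equation}\label{tents}
1=\Lambda_{h_1,h_1}+\sum_{i=2}^I\frac{\Lambda_{h_i,h_i}+\Lambda_{F-h_i,h_i}}2+1_{\{v=0\}}.
\end{equation}
It holds because the remainder after $i$ terms is $\Lambda_{0,h_i}+\Lambda_{F,h_i}$. In a finite gap the last term equals $\Lambda_{0,1}$, and the terms have means $2^{-1},\dots,2^{-I},2^{-I}$. In the infinite gap we discard the last term, and the means are $2^{-1},2^{-2},\dots$.

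A \emph{type} $\nu$ is a choice of one term in every gap. Let $\phi_\nu(x)$ be the product of the chosen terms, and let $m_\nu$ be the product of their means. Let $q_\nu$ count the chosen terms that average two tents. Put $\delta_\nu=2^{-M-i}$ if term $i$ was chosen in the infinite gap. Then $\phi_\nu\ge0$ and $\sum_\nu\phi_\nu\le1$, with equality almost everywhere.

\begin{lem}\label{convolution}
For each type there is a set $D_\nu$ of measure $2^{-|J|}m_\nu$ such that the continuous function $\Phi_\nu=1_{D_\nu}*1_{-D_\nu}/\lambda(D_\nu)$ has the following properties. For each cylinder $C$ on $J$, the function $1_C\phi_\nu$ is the average of $2^{q_\nu}$ translates $\Phi_\nu(\cdot-\tau)$. The sets $D_\nu+\tau$, over all these $\tau$ and all $C$, are disjoint. Moreover,
\begin{equation}\label{fejer}
\hat\Phi_\nu\ge0,\qquad\sum_k\hat\Phi_\nu(k)=1,\qquad \hat\Phi_\nu(k)\le(\delta_\nu k)^{-2}\quad(k\ne0).
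\end{equation}
\end{lem}
\begin{proof}
Let $D_\nu$ consist of the $x$ whose bits in $J$ vanish and which have $0\le v<h$ in each gap, where $h$ is the half-width chosen there. Expanding $\phi_\nu$ gives an average of $2^{q_\nu}$ products of single tents. For one such product, let $\tau$ have the bits of $C$ in $J$ and the tent centers as its gap values.

Take $X$ and $X'$ independent and uniform on $D_\nu$. In each gap, the difference of their values has mass function or density $\Lambda_{0,h}/h$. Adding the center keeps this difference in $[0,F)$, so no carries pass between gaps. Thus $\tau+X-X'$ has density equal to $1_C$ times the product of the tents, divided by $\lambda(D_\nu)$. This density is also $\Phi_\nu(\cdot-\tau)/\lambda(D_\nu)$. Both versions are continuous, since the tent in the infinite gap vanishes at $0$ and $1$, so they agree everywhere.

Points of $D_\nu+\tau$ lie in $C$ and have gap values in $[c,c+h)$. Disjointness follows because $[h_i,2h_i)$ and $[F-h_i,F)$ are disjoint for $i\ge2$. Finally, $\hat\Phi_\nu=|\hat1_{D_\nu}|^2/\lambda(D_\nu)$, which sums to $1$ by Parseval's identity. The set $D_\nu$ consists of $\lambda(D_\nu)/\delta_\nu$ intervals, so $|\hat1_{D_\nu}(k)|\le\lambda(D_\nu)/(\delta_\nu|k|)$.
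\end{proof}

\section{Star-discrepancy}\label{discrepancy}

We consider $P_i=H(x_i)$, where
\begin{equation}\label{points}
x_i=\Delta+(i-1)\theta \bmod 1,\qquad i=1,\dots,n.
\end{equation}
In the \emph{lattice case} $\theta=1/n$, and $\Delta=0$ gives the lattice of \citet{HO}. In the \emph{Kronecker case} $\theta$ does not depend on $n$, so the sample is extensible. Write $Q(g)=n^{-1}\sum_ig(x_i)$. The star-discrepancy is
\[
D_n^*=\sup_{\by\in[0,1)^d}\Bigl|\frac{\#\{i:P_i\in[\mathbf 0,\by)\}}n-\lambda([\mathbf 0,\by))\Bigr| .
\]

In the lattice case with $n=b^m$ and $\Delta=0$, all coordinates of all $P_i$ are multiples of $2^{-m}$. Then $D_n^*\ge n^{-1/d}/2$, so some sample sizes have to be excluded.

\begin{defn}
A set of positive integers is \emph{thin} if, for some $\eta>0$, it has $O(N^{1-\eta})$ elements below $N$. A bound $X_n=O(n^{-\alpha})$ holds \emph{typically} if both of the following are true. In the lattice case it holds for all $n$ outside a thin set. In the Kronecker case it holds for almost every $\theta$ and all $n$, with a constant depending on $\theta$.
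\end{defn}

The two cases can be treated together. Let $N$ be a power of $2$. In the lattice case, let $\E_N$ be the average over $N\le n<2N$, and let $\kappa(k)$ be the indicator that $n$ divides $k$. In the Kronecker case, let $\E_N$ be the integral over $\theta\in[0,1]$, and let $\kappa(k)=\min\{1,1/(2N\operatorname{dist}(k\theta,\mathbb Z))\}$. In either case,
\[
\Bigl|\frac1n\sum_{i=1}^ne(kx_i)\Bigr|\le\kappa(k)\le1
\]
for $N\le n<2N$ and every $\Delta$. For $k\ne0$ we have
\begin{equation}\label{divisor}
\E_N\,\kappa(k)=O\bigl((N|k|)^\epsilon/N\bigr).
\end{equation}
For lattices this is the divisor bound. For Kronecker points the left side equals $(1+\log N)/N$.

Suppose that $w(k)\ge0$, $\sum_kw(k)\le W$ and $w(k)\le(\delta k)^{-2}$, where $W\ge1\ge\delta>0$. Splitting the sum at $|k|=\delta^{-2}$ and using \eqref{divisor} gives
\begin{equation}\label{weights}
\E_N\sum_{k\ne0}w(k)\kappa(k)=O\bigl(W(N/\delta)^\epsilon/N\bigr).
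\end{equation}

To prove that $X_n=O(n^{-\alpha})$ typically, it is enough to bound $X_n$, for $N\le n<2N$, by a function $Y_N$ of $\kappa$ such that
\begin{equation}\label{criterion}
\E_NY_N^{\,q}=O(N^{-q\alpha'})\quad\text{for some $q>0$ and $\alpha'>\alpha$.}
\end{equation}
Indeed, by Markov's inequality $Y_N>N^{-\alpha}$ has probability $O(N^{-q(\alpha'-\alpha)})$. Summing over powers of $2$ gives a thin set in the lattice case. The Borel--Cantelli lemma settles the Kronecker case.

\begin{thm}\label{ThmDiscrepancy}
For every $d\ge2$ and $\epsilon>0$, typically
\[
\sup_\Delta D_n^*=O(n^{-1/10})\qquad\text{and}\qquad\sup_\Delta D_n^*=O(n^{-2/(d+2)+\epsilon}).
\]
\end{thm}
\begin{proof}
Let $\Gamma_\ell\ge0$ be the supremum of the deficit $\lambda(A_B)-Q(1_{A_B})$, over all $\Delta$ and all boxes $B$ of shape $\ell$. We first show that for each integer $S\ge0$,
\begin{equation}\label{reduction}
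\sup_\Delta D_n^*\le(S+1)^d\Bigl(2^{-S}+\sum_{\ell:\,s\le S}\Gamma_\ell\Bigr).
\end{equation}
This is the dyadic splitting used for nets \citep{Nied}. By left continuity we may assume that no $y_j$ is a dyadic rational. Call coordinate $j$ undecided for a box if its $j$th side contains $y_j$. Starting from the cube, bisect each box in its first undecided coordinate. Stop when the box is contained in $[\mathbf0,\by)$, is disjoint from it, or has volume $2^{-S}$. Each bisection decides that coordinate for one of the two halves. By induction on $S$, a box with $c$ undecided coordinates and $S$ bisections left produces at most $(S+1)^c$ final boxes. The sets $A_B$ of the final boxes partition $[0,1)$. Adding over the contained boxes bounds the number of points in $[\mathbf0,\by)$ from below. Adding over the disjoint boxes does the same for its complement. This proves \eqref{reduction}.

Now fix $\ell$ with $2^s\le N$, and apply Lemma~\ref{convolution} to each $J_\br$. Put
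\[
\varepsilon_{\br\nu}=\sum_{k\ne0}\hat\Phi_\nu(k)\kappa(k).
\]
The rule $Q$ integrates each translate of $\Phi_\nu$ with error at most $\varepsilon_{\br\nu}$. The same is then true of $1_C\phi_\nu$, for each cylinder $C$ on $J_\br$. This function is nonnegative, so $Q$ also underestimates its integral by at most the integral itself, which is $2^{-|J_\br|}m_\nu$. We bound the smaller of these two numbers by a weighted geometric mean. Since $1_C\ge\sum_\nu1_C\phi_\nu$ with equality of integrals, Theorem~\ref{fewbits} gives
\begin{equation}\label{deficit}
\Gamma_\ell\le\sum_\br2^{L+s_2}\sum_\nu\bigl(2^{-|J_\br|}m_\nu\bigr)^{3/4}\varepsilon_{\br\nu}^{1/4}.
\end{equation}

By \eqref{fejer}, \eqref{weights} and Jensen's inequality, $\E_N\varepsilon_{\br\nu}^{1/4}=O(N^{-1/4+\epsilon}2^{\epsilon i})$, where $i$ is the term chosen in the infinite gap. Here we used $2^M\le N^d$. The sum over $\nu$ now factors over the gaps. The infinite gap contributes $O(1)$. By \eqref{geometric}, each finite gap contributes at most $Z=Z_{3/4}=1.4667\ldots$. Also $2^{-|J_\br|}=\lambda(C_\br)2^{-L-s_1-2s_2}$. So the mean of the right side of \eqref{deficit} is $O(N^{-1/4+\epsilon})$ times
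\[
\sum_\br\lambda(C_\br)^{3/4}\,(2^{1/4}Z)^L(2^{-3/4}Z)^{s_1}(2^{-1/2}Z)^{s_2}.
\]
We have $2^{-3/4}Z<1<2^{-1/2}Z$ and $L,s_2\le s$. By \eqref{tails}, this sum is at most $(2^{-1/4}Z^3)^s$, and $2^{-1/4}Z^3<2.654<2^{1.41}$. Therefore
\[
\E_N\Gamma_\ell=O(2^{1.41s}N^{-1/4+\epsilon}).
\]
Take $S=\lfloor(\log_2N)/9.64\rfloor$. There are at most $(S+1)^d$ shapes in \eqref{reduction}, so the resulting bound has mean $O(N^{-1/9.64+\epsilon})$. The first claim follows from \eqref{criterion}.

For the second claim take $J=\{1,\dots,M\}$ with $M=dL$. There is then only the infinite gap, and the types are $i=1,2,\dots$. Put $\delta=2^{-M-i}$ and $D=[0,\delta)$. Let $F_B$ be the indicator of the set formed by the initial segments, of length $\delta$, of the cylinders in $A_B$. Then $1_{A_B}\phi_i$ is an average of translates of $F_B*1_{-D}/\delta$. For every $B$ of shape $\ell$, its Fourier coefficients are bounded in modulus by
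\[
w(k)=\delta^{-1}|\hat1_D(k)|\Bigl(\sum_{B'}|\hat F_{B'}(k)|^2\Bigr)^{1/2}.
\]
Since $\sum_{B'}\norm{F_{B'}}_2^2=2^M\delta$, the Cauchy--Schwarz inequality gives $\sum_kw(k)\le2^{M/2}$. Counting intervals gives $w(k)\le2^M/(\delta k^2)\le(\delta k)^{-2}$. We use \eqref{weights} for the types $i\le\log_2N$. The remaining types have total integral at most $1/N$. Hence $\E_N\Gamma_\ell=O(2^{ds/2}N^{-1+\epsilon})$. Taking $S=\lfloor2(\log_2N)/(d+2)\rfloor$ in \eqref{reduction} completes the proof.
\end{proof}

The second bound improves on $n^{-1/d}$ for every $d\ge3$. The first is the stronger one for $d\ge18$. Neither requires a random shift.

\section{Randomization}\label{randomization}

In this section $\Delta$ in \eqref{points} is uniform on $[0,1]$, as in \citet{CP}. Then $\hat\mu=Q(f\circ H)$ is unbiased for $\mu=\int_{[0,1]^d}f$. We allow $f$ to take values in a separable Hilbert space, and write $V_n(f)=\E\norm{\hat\mu-\mu}^2$. For real $f$ this is the variance.

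\subsection{A Single Random Shift}

The typical variance is controlled by the summability of the Fourier coefficients of $f\circ H$.

\begin{lem}\label{summable}
Let $g=f\circ H$ be bounded and measurable. Suppose that $\hat g\in\ell^p$, where $1\le p<2$, and that $\norm{\hat g(k)}=O(|k|^{-\delta})$ for some $\delta>0$. Then for each $\alpha<2/p$, typically $V_n(f)=O(n^{-\alpha})$.
\end{lem}
\begin{proof}
Choose $p'\in(p,2)$ with $2/p'>\alpha$. Parseval's identity in $\Delta$ gives $V_n(f)\le Y_N=\sum_{k\ne0}\norm{\hat g(k)}^2\kappa(k)^2$. Since $1\le p'\le2$ and $\kappa\le1$,
\[
Y_N^{p'/2}\le\sum_{k\ne0}\norm{\hat g(k)}^{p'}\kappa(k).
\]
The series $\sum_k\norm{\hat g(k)}^{p'}|k|^\epsilon$ converges when $\epsilon\le\delta(p'-p)$. By \eqref{divisor}, $\E_NY_N^{p'/2}=O(N^{-1+\epsilon})$, and \eqref{criterion} applies.
\end{proof}

If $f$ is Lipschitz, then $g$ is H\"older with exponent $1/d$. A theorem of Sz\'asz \citep[Chapter VI]{Zyg} then gives $\hat g\in\ell^p$ for $p>2d/(d+2)$. This recovers the stratified rate $n^{-1-2/d}$, up to $n^\epsilon$. To do better we need more from $H$ than its H\"older continuity.

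\subsection{Rates in Every Dimension}

\begin{thm}\label{key}
Let $p_0=1.775$. Suppose that $g$ is constant on each set $A_B$ of shape $\ell$. Then
\[
\norm{\hat g}_{\ell^{p_0}}\le C\,2^s\norm g_\infty ,
\]
where $C$ is an absolute constant.
\end{thm}
\begin{proof}
Assume that $\norm g_\infty=1$. Using the types of $J_\br$ on $C_\br$, write $g=\sum_{\br,\nu}g_{\br\nu}$ in $L^2$, with $g_{\br\nu}=g1_{C_\br}\phi_\nu$. We bound these pieces in two ways.

By Theorem~\ref{fewbits}, $C_\br$ consists of at most $2^{L+2s}$ cylinders, and $g$ is constant on each. By Lemma~\ref{convolution},
\[
g_{\br\nu}=\frac1{\lambda(D_\nu)}\Bigl(\sum_\tau c_\tau1_{D_\nu+\tau}\Bigr)*1_{-D_\nu},
\]
with at most $2^{L+2s+q_\nu}$ disjoint translates and $\norm{c_\tau}\le2^{-q_\nu}$. The Cauchy--Schwarz inequality and Parseval's identity give
\[
\norm{\hat g_{\br\nu}}_{\ell^1}\le\Bigl(\sum_\tau\norm{c_\tau}^2\Bigr)^{1/2}\le u_{\br\nu},
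\qquad u_{\br\nu}=2^{(L+2s-q_\nu)/2}.
\]
Next, the functions $1_{C_\br}\phi_\nu$ are nonnegative, sum to at most $1$, and have integrals $v_{\br\nu}=\lambda(C_\br)m_\nu$. So the sum of any family of pieces has squared $L^2$ norm at most the sum of its $v_{\br\nu}$.

Let $z>0$. Use the $\ell^1$ bound for the pieces with $u_{\br\nu}/z\le v_{\br\nu}/z^2$, and the $L^2$ bound for the others. With $\beta=0.77$, Markov's inequality gives
\begin{equation}\label{weak}
\#\{k:\norm{\hat g(k)}>2z\}\le\sum_{\br,\nu}\min\Bigl(\frac{u_{\br\nu}}z,\frac{v_{\br\nu}}{z^2}\Bigr)
\le z^{-1-\beta}\sum_{\br,\nu}u_{\br\nu}^{1-\beta}v_{\br\nu}^\beta .
\end{equation}

The sum over $\nu$ factors over at most $L+s+1$ gaps. Put $\xi=2^{-(1-\beta)/2}=0.9233\ldots$, and note that $Z_\beta=1.417\ldots$, so $\xi Z_\beta>1$. A gap of length $I$ contributes
\[
2^{-\beta}+\xi\sum_{i=2}^I2^{-i\beta}+2^{-I\beta}\le2^{-\beta}(1+\xi Z_\beta)<1.36 .
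\]
By \eqref{tails} and $L\le s$, the last sum in \eqref{weak} is at most
\[
1.36\,\bigl(1.36^2\,\xi^{-3}Z_\beta\bigr)^s\le1.36\cdot3.34^s\le1.36\cdot2^{1.77s}.
\]
Thus the $j$th largest of the numbers $\norm{\hat g(k)}$ is at most an absolute constant times $2^sj^{-1/1.77}$. The result follows because $p_0>1.77$.
\end{proof}

\begin{defn}
Let $0<\gamma\le1$. A function $f$ on $[0,1]^d$ is \emph{mixed H\"older of order $\gamma$} if there is a constant $K$ with the following property. For every nonempty set $u$ of coordinates, and every $|u|$-dimensional rectangle with sides $t_j$ along the axes $j\in u$, the alternating sum of $f$ over the vertices has norm at most $K\prod_{j\in u}t_j^\gamma$.
\end{defn}

The condition holds with $\gamma=1$ if the partial derivatives of $f$ taken at most once in each variable are continuous.

\begin{thm}\label{ThmVariance}
Let $d\ge2$. If $f$ is mixed H\"older of order $\gamma$, then typically
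\begin{equation}\label{smoothrate}
V_n(f)=O(n^{-1-\gamma/8}).
\end{equation}
If $f$ is real and has bounded variation in the sense of Hardy and Krause, then typically
\begin{equation}\label{bvrate}
V_n(f)=O(n^{-1-1/24}).
\end{equation}
\end{thm}
\begin{proof}
Let $\mathcal A_{j,m}$ average over dyadic intervals of length $2^{-m}$ in coordinate $j$, and put $\mathcal A_{j,-1}=0$. The Haar expansion of $f$ is $\sum_\ell f_\ell$, where $f_\ell=\prod_j(\mathcal A_{j,\ell_j}-\mathcal A_{j,\ell_j-1})f$. Let $u=\{j:\ell_j>0\}$. On each box of shape $\ell\ne0$, the function $f_\ell$ is constant. Its value is $\pm2^{-|u|}$ times an average of alternating sums of $f$, over rectangles with sides $2^{-\ell_j}$, $j\in u$.

Put $g_\ell=f_\ell\circ H$. For $0<t<1$ define $p$ by $1/p=t/p_0+(1-t)/2$. Theorem~\ref{key}, Parseval's identity and H\"older's inequality give
\begin{equation}\label{interpolate}
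\norm{\hat g_\ell}_{\ell^p}\le(C2^s\norm{f_\ell}_\infty)^t\,\norm{f_\ell}_2^{1-t}.
\end{equation}
Here $2/p=1+t(2/p_0-1)$, and $2/p_0-1>1/8$.

If $f$ is mixed H\"older, then $\norm{f_\ell}_\infty=O(2^{-\gamma s})$, so \eqref{interpolate} is $O(2^{(t-\gamma)s})$. This is summable over $\ell$ when $t<\gamma$. For $t$ close to $\gamma$ we have $2/p>1+\gamma/8$.

Now let $f$ have bounded variation, and let $\ell\ne0$. Group the boxes into families of $2^{|u|}$ siblings. The rectangles at a given relative position in the different families do not overlap. Hence the absolute values of $f_\ell$ on the $2^s$ boxes sum to at most the Hardy--Krause variation of $f$. So $\norm{f_\ell}_\infty=O(1)$ and $\norm{f_\ell}_2=O(2^{-s/2})$, and \eqref{interpolate} is $O(2^{(3t-1)s/2})$. This is summable when $t<1/3$. For $t$ close to $1/3$ we have $2/p>1+1/24$.

In both cases $g_\ell$ is a bounded step function with at most $b^s$ steps. Thus $\norm{\hat g_\ell(k)}=O(\min(\norm{f_\ell}_2,b^s/|k|))$. Since $\norm{f_\ell}_2$ decays exponentially in $s$, summing over $\ell$ shows that $\hat g(k)$ decays like a negative power of $|k|$. Lemma~\ref{summable} now gives both rates.
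\end{proof}

\begin{rem}
The exceptional set may depend on $f$, but vector-valued integrands give uniform statements. Let $f$ send a point $P$ to the function $\by\mapsto1_{\{P\in[\mathbf0,\by)\}}$ in $L^2[0,1]^d$. This $f$ is mixed H\"older of order $1/2$, and $\norm{\hat\mu-\mu}$ is the $L^2$ star-discrepancy. So the mean squared $L^2$ star-discrepancy is typically $O(n^{-17/16})$ in every dimension.
\end{rem}

\begin{rem}
One need not identify a good $n$. Let $f$ be real, draw $n$ uniformly from $[N,2N)$, and take the median of $2m+1$ independent repetitions, in the spirit of \citet{GL}. A majority of the sample sizes are exceptional with probability $O(N^{-\eta(m+1)})$. Otherwise the squared error of the median is at most the sum of the squared errors at the good sample sizes. For a sufficiently large fixed $m$, the mean squared error therefore has the rates of Theorem~\ref{ThmVariance} at every $N$.
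\end{rem}

\subsection{Low Dimensions}

For $\gamma=1$, the rate \eqref{smoothrate} beats stratification when $d>16$. A different argument gives a gain in all dimensions from $3$ on.

\begin{thm}\label{ThmLow}
For each $d\ge3$ there is $\eta_d>0$ such that, for every real $f\in C^2([0,1]^d)$, typically
\[
V_n(f)=O(n^{-1-2/d-\eta_d}).
\]
\end{thm}
\begin{proof}
Put $\mathsf M(t)=b^{-1}\sum_aU_ae(-at)$. We first show that there is $\zeta<\sqrt b$ such that
\begin{equation}\label{notflat}
\sum_{i=0}^{b-1}\norm{w\,\mathsf M(t+i/b)}\le\zeta\norm w
\end{equation}
for every $t$ and every row vector $w\in\mathbb C^d$. Let $\norm w=1$. The squares of the $b$ terms sum to $1$ by Parseval's identity. By the Cauchy--Schwarz inequality and compactness, it is enough to show that the terms are never all equal.

Put $y_a=wU_a$ and $c(h)=\sum_{a=0}^{b-1-h}\langle y_{a+h},y_a\rangle$, with $c(-h)=\overline{c(h)}$. Then $\norm{w\mathsf M(t)}^2=b^{-2}\sum_{|h|<b}c(h)e(-ht)$. If the terms were equal, a discrete Fourier transform in $i$ would give $|c(h)|=|c(b-h)|\le h$ for $0<h<b$. In particular $|2c(1)-c(2)|\le4$.

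For $1\le i<b/2$ the digits $2i-1$ and $2i$ have the same $r<d$, and their Gray codes differ by $\be_r$. Hence $E(2i-1)=E(2i)$ and $y_{2i-1}=y_{2i}$. Substituting this into $c(1)$ and $c(2)$ gives
\[
2c(1)-c(2)=b-2+\langle y_1,y_0\rangle+\langle y_{b-1},y_{b-2}\rangle .
\]
The real part is at least $b-4$, which is a contradiction for $d\ge4$. For $d=3$ we would need $wU_1=-wU_0$. But $U_0$ and $U_1$ are then powers of a cyclic permutation of order $3$, so $-1$ is not an eigenvalue of $U_1U_0^{-1}$. This proves \eqref{notflat}.

Now let $f_L$ be the average of $f$ over dyadic cubes of side $2^{-L}$, and put $g_L=(f_{L+1}-f_L)\circ H$. Let $\mathbf c_L$ be the center of the cube selected by $a_1,\dots,a_L$, and let $z(a)=2G(a)-\mathbf1$. By \eqref{recursion},
\[
\mathbf c_{L+1}-\mathbf c_L=2^{-L-2}U_{a_1}\cdots U_{a_L}z(a_{L+1}).
\]
Put $m=\lfloor L/2\rfloor$. Taylor's theorem, with $\nabla f(\mathbf c_L)$ replaced by $\nabla f(\mathbf c_m)$, gives
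\begin{equation}\label{taylor}
2^Lg_L=w(a_1,\dots,a_m)U_{a_{m+1}}\cdots U_{a_L}z(a_{L+1})+O(2^{-L/2}),
\end{equation}
where $w$ is a bounded row vector.

All terms in \eqref{taylor} are functions of $a_1,\dots,a_{L+1}$. Let a tilde denote the discrete Fourier transform in these digits, normalized as an average. The transform of the main term, at $0\le k<b^{L+1}$, is
\[
\tilde w(k)\,\mathsf M(k/b^{m+1})\cdots\mathsf M(k/b^L)\,\tilde z(k).
\]
Here $\tilde z$ is bounded, and $\tilde w$ has period $b^m$. By Parseval's identity, $\norm{\tilde w(k)}$ sums to $O(b^{m/2})$ over one period. Sum over the base $b$ digits of $k$, starting from the most significant, and use \eqref{notflat} once for each matrix. The resulting $\ell^1$ norm is $O(b^{m/2}\zeta^{L-m})$. The transform of the remainder in \eqref{taylor} has $\ell^1$ norm $O(2^{-L/2}b^{L/2})$. So for some $d'\in(2,d)$, depending only on $d$,
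\[
\norm{\tilde g_L}_{\ell^1}=O(2^{-L}2^{d'L/2}),\qquad\norm{\tilde g_L}_{\ell^2}=O(2^{-L}).
\]

Since $g_L$ is a step function, $|\hat g_L(k)|\le|\tilde g_L(k)|\min(1,b^{L+1}/|k|)$. For $1<p<2$, H\"older's inequality therefore gives
\[
\norm{\hat g_L}_{\ell^p}=O(\norm{\tilde g_L}_{\ell^p})=O\bigl(2^{-L}2^{d'L(1/p-1/2)}\bigr).
\]
This is summable over $L$ when $2/p<1+2/d'$. The coefficients of $f\circ H$ are $O(|k|^{-1/d})$ by H\"older continuity. Lemma~\ref{summable} gives the result for any $\eta_d<2/d'-2/d$.
\end{proof}

\subsection{Other Hilbert Curves}

\citet{HO} use only three properties of the construction. At each level, intervals correspond bijectively to subcubes; consecutive subcubes share a face; and the levels are nested. These properties do not suffice for the variance bounds above.

\begin{thm}\label{ThmOther}
For each $d\ge3$ there is a curve with these three properties for which the following holds. Let $f$ be the identity map of the cube, and let $\epsilon>0$. Then in the lattice case $V_n(f)\ge n^{-1-2/d-\epsilon}$ for all $n$ outside a thin set.
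\end{thm}
\begin{proof}
Let $\sigma$ exchange coordinates $0$ and $1$. Attach independent fair bits $\omega$ to the finite words of base $b$ digits, and put
\[
H^\omega(x)=\lim_{m\to\infty}\psi_{a_1}\sigma^{\omega(a_1)}\psi_{a_2}\sigma^{\omega(a_1a_2)}\cdots\psi_{a_m}(\mathbf0).
\]
The map $\sigma$ fixes the endpoints $\mathbf0$ and $\be_{d-1}$, so it does not move the entry or exit vertex of a subcube. If two cubes share a face and a vertex, then so do their children at that vertex. By induction, $H^\omega$ has the three properties.

Fix $n$, and choose $m$ with $n\le b^m<bn$. The points $x_i$ begin with distinct words of length $m$. Let $\omega_i$ be the bits attached to those words. Then $H^\omega(x_i)=\Psi_i(\sigma^{\omega_i}\by_i)$, where $\Psi_i$ is a similarity of ratio $2^{-m}$ that permutes the axes. Neither $\Psi_i$ nor $\by_i$ depends on the bits attached to words of length $m$.

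For each fixed $\omega$, the point $\by_i$ is uniform on the cube as $\Delta$ varies. So its first two coordinates differ by at least $1/2$ with probability $1/4$. Let $\mathcal G$ be the event that this happens for at least $n/8$ indices. By Markov's inequality, $\Pr(\mathcal G\mid\omega)\ge1/7$. On $\mathcal G$ there is a coordinate of $n\hat\mu$ that changes by at least $2^{-m-1}$ when $\omega_i$ is flipped, for each of at least $n/(8d)$ indices $i$.

The Littlewood--Offord inequality of \citet{Erd} says that a uniformly random subset sum of $k$ reals, each of modulus at least $\delta$, falls in a given open interval of length $\delta$ with probability $O(k^{-1/2})$. Apply it to these $\omega_i$, conditionally on $\Delta$ and all other bits. For $0<\epsilon<1/2$ we obtain
\[
\Pr\bigl(\mathcal G\text{ and }\norm{\hat\mu-\mu}\le2^{-m}n^{-1/2-\epsilon}\bigr)=O(n^{-\epsilon}).
\]
Outside a set of $\omega$ of probability $O(n^{-\epsilon})$, it follows that $V_n(f)\ge4^{-m}n^{-1-2\epsilon}/14$. The expected number of $n\in[N,2N)$ for which this fails is $O(N^{1-\epsilon})$. By Markov's inequality and the Borel--Cantelli lemma, the failures almost surely form a thin set. To finish, use $4^{-m}\ge n^{-2/d}/4$ and let $\epsilon$ run through a sequence tending to $0$.
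\end{proof}

For such a curve, the conclusion of Theorem~\ref{ThmLow} fails for at least one coordinate function. So does \eqref{smoothrate} when $d>16$.

\section{Discussion}\label{conclusion}

On Butz' curve, the loss of accuracy with dimension comes from two choices that can be avoided. The discrepancy $n^{-1/d}$ occurs, for $d\ge3$, only at a thin set of sample sizes. The variance $n^{-1-2/d}$ for smooth integrands comes from shifting the points independently. Nothing here conflicts with the optimality of the grid rates over the whole Lipschitz class, since our integrands have more structure.

The gains do not bring Hilbert sampling up to the rates of digital nets. The constants in Theorems~\ref{ThmDiscrepancy} and~\ref{ThmVariance} depend on $d$, and we have made no numerical study of the sample sizes at which the gains appear. The results do not cover indicators of general regions. They also give no rate for the sequential method of \citet{GC}.

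We do not expect the exponents $1/10$, $1/8$ and $1/24$ to be sharp, and their best values as $d\to\infty$ are open. For $d=2$ we have not improved on the discrepancy $O(n^{-1/2})$. Finally, the proofs average over $n$ or $\theta$, so they do not certify a particular choice. It would be interesting to know whether the sample sizes $3^m$, or the golden ratio sequence of \citet{SHGCN}, behave typically.

\end{document}
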